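\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[text={420pt,660pt},centering]{geometry}
\usepackage{amssymb,mathtools,mathrsfs,dsfont}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\bar}{\overline}
\renewcommand{\d}{\mathrm d}
\newcommand{\dr}{\partial}
\newcommand{\ep}{\varepsilon}
\newcommand{\si}{\sigma}
\newcommand{\be}{\beta}
\newcommand{\de}{\delta}
\newcommand{\1}{\mathds 1}
\newcommand{\sS}{\mathscr S}
\newcommand{\cQ}{\mathcal Q_\infty}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
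\newcommand{\sH}{\mathsf H}
\newcommand{\sT}{\mathsf T}
\newcommand{\bmm}{\boldsymbol m}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}\par}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\arctanh}{arctanh}

\begin{document}

\title[Isoperimetry for Ising spin glasses]{An isoperimetric inequality for the free energy\\ of mean-field Ising spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We restrict a Gaussian mean-field spin glass with $\pm1$ spins to a deterministic set of configurations of prescribed exponential size, and ask which set makes the expected log-partition function smallest. We show that, to leading order in the number of spins, the minimum is achieved by fixing the magnetization of each species. This holds at every temperature and requires no convexity of the covariance. With a single species, Hamming balls are therefore asymptotically extremal, for the ground-state energy as well, and we deduce a rearrangement inequality for arbitrary deterministic weights. For a single species at a fixed finite positive temperature, and sizes away from the two extremes, we also show that a nearly extremal set is mostly covered by subexponentially many Hamming balls. The proof replaces symmetry by an optimization over the reference measure, and uses an analogue of Mrs.~Gerber's lemma for the Parisi equation.
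\end{abstract}
\maketitle

\section{Introduction}

In this paper, we determine which sets of configurations of a given size are the least favorable for a mean-field spin glass with $\pm1$ spins. On the whole hypercube, the limit free energy of the classical models is described by the Parisi formula \cite{Gue,Pan,Tal}, and that of non-convex models was found recently \cite{BCHIM,BM,CIM}. To handle external fields, Boursier and Mourrat \cite{BM} cut the hypercube into slices, on which each species has a fixed magnetization, and computed the limit free energy of every slice. Slices appear there for a technical reason, as the orbits of a symmetry group. We show that they also solve an isoperimetric problem: asymptotically, no deterministic set has a smaller partition function than the worst slice of the same size.

We start with the setting. The sites $\{1,\ldots,N\}$ are divided into nonempty species $(I_{N,s})_{s\in\sS}$, where $\sS$ is a fixed finite set. The proportions $\lambda_{N,s}:=|I_{N,s}|/N$ tend to limits $\lambda_s>0$. For $\si,\si'\in\Sigma_N:=\{-1,1\}^N$, the overlap $R_N(\si,\si')\in\R^\sS$ has coordinates $R_{N,s}(\si,\si'):=\frac1N\sum_{i\in I_{N,s}}\si_i\si'_i$. The Hamiltonian $H_N$ is the centered Gaussian field such that
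\[
 \E[H_N(\si)H_N(\si')]=N\xi(R_N(\si,\si')),
\]
where $\xi$ is a power series on $\R^\sS$ that converges absolutely everywhere, has nonnegative coefficients, and vanishes at the origin. It need not be convex. For $t\ge0$ and a nonempty deterministic set $\Omega\subseteq\Sigma_N$, we study
\begin{equation}\label{e.def.F}
 \bar F_{N,\Omega}(t):=-\frac1N\E\log\sum_{\si\in\Omega}2^{-N}
 \exp\bigl(\sqrt{2t}H_N(\si)-Nt\xi(\lambda_N)\bigr).
\end{equation}
Because of the minus sign, an unfavorable set is one for which $\bar F_{N,\Omega}(t)$ is large.

The slice $\Omega_{N,k}$ consists of the configurations having exactly $k_s$ plus spins in $I_{N,s}$, for every~$s$. Its magnetization is $m_{N,k}:=(2k_s/|I_{N,s}|-1)_s$, and
\begin{equation}\label{e.slice.size}
 \frac1N\log\binom{|I_{N,s}|}{k_s}=\lambda_{N,s}\bigl(\log2-I(m_{N,k,s})\bigr)+o(1)
\end{equation}
uniformly in $k$, where $I(m):=\frac{1+m}2\log(1+m)+\frac{1-m}2\log(1-m)$.

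We now recall the limit free energy of a slice. Let $\cQ$ be the set of bounded, right-continuous, increasing paths $q:[0,1)\to\R_+$; monotonicity is meant in the weak sense unless stated otherwise. Given $q\in\cQ$ and $T>\|q\|_\infty$, we put $\zeta(v):=|\{r:q(r)\le v\}|$, and denote by $\Phi_q$ the solution on $[0,T]\times\R$ of the Parisi equation
\begin{equation}\label{e.parisi}
 -\dr_v\Phi_q=\dr_x^2\Phi_q+\zeta(v)(\dr_x\Phi_q)^2,\qquad\Phi_q(T,x)=\log\cosh x.
\end{equation}
The quantity
\begin{equation}\label{e.def.g}
 g_m(q):=T+\sup_{y\in\R}\{ym-\Phi_q(0,y)\},\qquad m\in[-1,1],
\end{equation}
is independent of the choice of $T$. Writing $\la p,q\ra:=\int_0^1p\cdot q$ and $\cH(p):=\int_0^1\xi(p)$, we set
\begin{equation}\label{e.def.f}
 f_m(t):=\sup_{p\in\cQ^\sS}\inf_{q\in\cQ^\sS}
 \Bigl\{\sum_s\lambda_sg_{m_s}(q_s)-\la p,q\ra+t\cH(p)\Bigr\},\qquad m\in[-1,1]^\sS.
\end{equation}
By \cite[Theorem~1.2]{BM}, the map $m\mapsto f_m(t)$ is continuous, and
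\begin{equation}\label{e.BM}
 \lim_{N\to\infty}\max_k\bigl|\bar F_{N,\Omega_{N,k}}(t)-f_{m_{N,k}}(t)\bigr|=0.
\end{equation}

\begin{theorem}[Slices are extremal]\label{t.main}
Let $t\ge0$.
\begin{enumerate}
\item For every $c\in(0,\log2]$, we have
\begin{equation}\label{e.main}
 \lim_{N\to\infty}\ \max_{|\Omega|\ge2^Ne^{-cN}}\bar F_{N,\Omega}(t)
 =\max\Bigl\{f_m(t):\ \sum_s\lambda_sI(m_s)\le c\Bigr\}.
\end{equation}
\item There is a sequence $\ep_N\to0$ with the following property. For every $k$ and every product set $\Omega=\prod_s\Omega_s$, where $\Omega_s\subseteq\{-1,1\}^{I_{N,s}}$ and $|\Omega_s|\ge\binom{|I_{N,s}|}{k_s}$, we have
\begin{equation}\label{e.product}
 \bar F_{N,\Omega}(t)\le\bar F_{N,\Omega_{N,k}}(t)+\ep_N
 \quad\text{and}\quad
 \E\max_\Omega H_N\ge\E\max_{\Omega_{N,k}}H_N-N\ep_N.
\end{equation}
\end{enumerate}
\end{theorem}

For example, the bipartite model $\xi(x_1,x_2)=x_1x_2$ corresponds to a standard Gaussian matrix $G$ with both dimensions proportional to $N$. Part~(2) then says that replacing two sets $A,B$ of sign vectors by Hamming spheres that are no larger cannot increase $\E\max_{a\in A,b\in B}a\cdot Gb$ by more than $o(N^{3/2})$.

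For a single species, that is, for the mixed $p$-spin models, every set is a product set, and we can say more. Given $w:\Sigma_N\to\R_+$, we denote by $w^\#$ any function obtained by permuting the values of $w$ in such a way that $w^\#(\si)\ge w^\#(\si')$ whenever $\sum_i\si_i>\sum_i\si_i'$. When $w=\1_\Omega$, we have $w^\#=\1_{\Omega^\#}$, where the set $\Omega^\#$ has the cardinality of $\Omega$ and lies between two concentric Hamming balls of consecutive radii.

\begin{theorem}[Entropy bound and rearrangement]\label{t.single}
Suppose that there is a single species, and let $t\ge0$.
\begin{enumerate}
\item There is a constant $C=C(\xi,t)$ such that, for every $N$, $m\in[0,1]$ and $\Omega\subseteq\Sigma_N$,
\begin{equation}\label{e.rate}
 |\Omega|\ge2^Ne^{-NI(m)}\quad\Longrightarrow\quad\bar F_{N,\Omega}(t)\le f_m(t)+CN^{-1/7}.
\end{equation}
\item There is a sequence $\ep_N\to0$ such that, for every nonzero $w:\Sigma_N\to\R_+$,
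\begin{equation}\label{e.rearrangement}
 \E\log\sum_\si w(\si)e^{\sqrt{2t}H_N(\si)}\ge\E\log\sum_\si w^\#(\si)e^{\sqrt{2t}H_N(\si)}-N\ep_N,
\end{equation}
and $\E\max_\Omega H_N\ge\E\max_{\Omega^\#}H_N-N\ep_N$ for every nonempty $\Omega\subseteq\Sigma_N$.
\end{enumerate}
\end{theorem}

One may think of $\log w$ as a deterministic interaction added to the spin glass, such as an Ising model on an arbitrary graph. Among all interactions with the same density of states, the one that orders configurations by their magnetization thus gives the smallest log-partition function, to leading order. Some error term is necessary in these inequalities. Indeed, if $\xi$ is even and nonzero and $N\ge2$, the expected maximum of $H_N$ vanishes on $\{\si,-\si\}$ and is positive on a pair of neighboring points.

Extremal sets are far from unique. The law of $H_N$ is invariant under sign changes of the coordinates, so by Gaussian concentration, a union of $e^{o(N)}$ images of a slice under such changes has the same limit free energy as the slice. Our last result shows that every nearly extremal set is roughly of this form. We write $B(\tau,a):=\{\si\in\Sigma_N:R_N(\si,\tau)\ge a\}$.

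\begin{theorem}[Stability]\label{t.stability}
Suppose that there is a single species and that $\xi\not\equiv0$. Let $t>0$, $m\in(0,1)$ and $\ep>0$. There exist $\de>0$ and $N_0$ such that the following holds for $N\ge N_0$. If
\[
 |\Omega|\ge2^Ne^{-N(I(m)+\de)}\qquad\text{and}\qquad\bar F_{N,\Omega}(t)\ge f_m(t)-\de,
\]
then all but at most $e^{-\de N}|\Omega|$ points of $\Omega$ can be covered by at most $e^{\ep N}$ Hamming balls $B(\tau,m-\ep)$, $\tau\in\Sigma_N$.
\end{theorem}

The closest earlier work we know of is that of Barvinok and Samorodnitsky \cite{BS}, who solved the problem for the expected maximum of a \emph{linear} Hamiltonian with i.i.d.\ symmetric coefficients of finite variance. They found that an asymptotic minimizer can be taken to be a product of at most two Hamming spheres, and that some laws require two. For Bernoulli coefficients, one sphere suffices, by Harper's theorem \cite{Har}. Their induction on the dimension relies on the Hamiltonian being a sum of independent one-site terms. For general Gaussian processes, Sudakov's minoration bounds the expected maximum from below in terms of entropy, and positive-temperature minorations are developed in \cite{CR,Liu}. Such general bounds do not identify the leading constant for a given $\xi$, whereas \eqref{e.main} does.

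\medskip
\noindent\textbf{Proof ideas.} We enrich the free energy with a hierarchical random field and compare it with a supersolution of the Hamilton--Jacobi equation $\dr_tf=\cH(\dr_qf)$. This requires the overlap to concentrate. Aronow and Lopatto \cite{AL} observed that the Gaussian variables have a log-concave law once the sampled configuration $\si$ is given; see also \cite{BCHIM,BM,Ho}. For an observable $b$, this controls the first term in
\[
 \Var(b)=\E\Var(b\mid\si)+\Var(\E[b\mid\si]).
\]
On a slice, the second term vanishes by symmetry. As noted after the proof of \cite[Proposition~5.4]{BM}, log-concavity gives no control on it otherwise, and a general set has no symmetry.

Our way around this is to put weights $w$ on $\Omega$, normalized so that the average of $w^{1/n}$ equals one for some large $n$, and to maximize the free energy over them. The small exponent forces the averaged Gibbs measure to keep nearly all the entropy of $\Omega$. At a contact point with the supersolution, we vary the strength of the random field and, at the same time, tilt the weights in the direction $-\E[b\mid\si]$. The second-order optimality condition for this joint variation bounds exactly the missing variance. The idea of extracting concentration from a contact point comes from \cite{Mou}, where it gives the opposite bound on the free energy, for a fixed reference measure.

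At $t=0$, we separate the spins by Minkowski's inequality, as in the tensorization of hypercontractive estimates \cite{Bec}. This bounds the enriched free energy by an average of the functions $g_m$, where $m$ runs over the successive conditional means of the spins. The bound is convex in the path by \cite{BM}, so it propagates to positive times as a Hopf formula. By the chain rule, the size of $\Omega$ determines the average of $I(m)$. It remains to show that $g_m(q)$ is a \emph{concave} function of $I(m)$. This plays the role of Mrs.~Gerber's lemma in the argument of Wyner and Ziv \cite{WZ}, and its strict form leads to stability.

\medskip
\noindent\textbf{Organization of the paper.} Section~\ref{s.scalar} proves the concavity of $g_m$ in $I(m)$. Section~\ref{s.weights} introduces the enriched free energy with arbitrary weights, and Section~\ref{s.comparison} contains the comparison argument. Section~\ref{s.initial} treats the initial condition and yields a bound valid for every set, Theorem~\ref{t.profile}. We deduce Theorems~\ref{t.main} and~\ref{t.single} in Section~\ref{s.extremal}, and Theorem~\ref{t.stability} in Section~\ref{s.stability}.

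\section{The scalar initial condition as a function of the entropy}\label{s.scalar}

This section concerns a single spin. We fix $q\in\cQ$ and write $u:=\dr_x\Phi_q$. We use the following facts from \cite{BM}.
\begin{enumerate}
\item[(a)] (Lemmas 6.1, 6.2 and 6.4.) The function $u$ and its $x$-derivatives are bounded and continuous on $[0,T]\times\R$. They satisfy the equations obtained by differentiating \eqref{e.parisi}, at every continuity point of $\zeta$, and It\^o's formula applies to them along It\^o processes with bounded coefficients. Each $u(v,\cdot)$ is an odd bijection from $\R$ onto $(-1,1)$, and $0<\dr_xu\le1-u^2$.
\item[(b)] (Lemma 6.7 and its proof.) The map $m\mapsto g_m(q)$ is even and continuous on $[-1,1]$, and its derivative at $m=u(0,y)$ is $y$. Also, $g_m(0)=I(m)$.
\item[(c)] (Corollary 6.8 and Proposition 6.10.) For every $m\in[-1,1]$, there is a path $\pi_{m,q}\in\cQ$ with values in $[m^2,1]$, constant on every interval on which $q$ is constant, such that
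\begin{equation}\label{e.support}
 g_m(q')\ge g_m(q)+\la\pi_{m,q},q'-q\ra\qquad\text{for every }q'\in\cQ.
\end{equation}
\end{enumerate}

\begin{proposition}[Concavity in the entropy]\label{p.gerber}
Define $G_q:[0,\log2]\to\R$ by $g_m(q)=G_q(I(m))$. The function $G_q$ is strictly increasing and concave, and it is strictly concave if $q\not\equiv0$. It is Lipschitz, with a constant that depends only on an upper bound for $\|q\|_\infty$.
\end{proposition}

\begin{proof}
We will show that $\ell:=\arctanh u$ is convex in $x$ on $\R_+$. Its derivatives are
\[
 a:=\dr_x\ell=\frac{\dr_xu}{1-u^2}\in(0,1],\qquad b:=\dr_x^2\ell=\frac{\dr_x^2u}{1-u^2}+2ua^2.
\]

\step{Step 1: two a priori bounds.}
With $\mathcal A:=\dr_v+\dr_x^2+2\zeta u\dr_x$, differentiating \eqref{e.parisi} gives
\[
 \mathcal Au=0,\qquad\mathcal A\dr_xu=-2\zeta(\dr_xu)^2,\qquad\mathcal A\dr_x^2u=-6\zeta\,\dr_xu\,\dr_x^2u.
\]
Fix $(v,x)$. Let $X$ solve $\d X_r=2\zeta(r)u(r,X_r)\,\d r+\sqrt2\,\d B_r$ with $X_v=x$, and set $\kappa:=\E[1-\tanh^2X_T]>0$. It\^o's formula yields
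\begin{gather*}
 1-u(v,x)^2=\kappa+2\,\E\int_v^T(\dr_xu)^2,\qquad
 \dr_xu(v,x)=\kappa+2\,\E\int_v^T\zeta(\dr_xu)^2,\\
 \dr_x^2u(v,x)=\E\Bigl[\tanh''(X_T)\exp\Bigl(6\int_v^T\zeta\,\dr_xu\Bigr)\Bigr],
\end{gather*}
with the integrands evaluated along $X$. Since $\zeta$ is increasing, the first two identities give $\dr_xu\ge\zeta(v)(1-u^2)+(1-\zeta(v))\kappa$. Hence
\begin{equation}\label{e.a.lower}
 a(v,x)\ge\zeta(v),\qquad\text{with strict inequality if }\zeta(v)<1.
\end{equation}
Since $|\tanh''|\le2(1-\tanh^2)$, the third identity gives $|\dr_x^2u|\le2e^{6T}\kappa\le2e^{6T}(1-u^2)$. Thus $b$ is bounded.

\step{Step 2: a maximum principle.}
The equation $\mathcal Au=0$ reads $-\dr_v\ell=\dr_x^2\ell-2ua(a-\zeta)$. We differentiate it twice, using $\dr_xu=(1-u^2)a$ and $\dr_x^2u=(1-u^2)(b-2ua^2)$, and find
\[
 -\dr_vb=\dr_x^2b-2u(2a-\zeta)\dr_xb+\gamma b+\Lambda,
\]
where
\[
 \gamma:=-2(1-u^2)a(5a-3\zeta)-4ub,\qquad\Lambda:=4u(1-u^2)a^3(a-\zeta).
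\]
By Step~1, $\gamma$ and $\Lambda$ are bounded, and the drift $-2u(2a-\zeta)$ is bounded and Lipschitz in~$x$. Let $Y$ be the diffusion with this drift and noise $\sqrt2\,\d B$, started at time $0$ from $x>0$. Let $\tau$ be the minimum of $T$ and its hitting time of $0$. Since $b$ is a smooth function of $(u,\dr_xu,\dr_x^2u)$ on $\{|u|<1\}$, It\^o's formula shows that
\[
 e^{\int_0^v\gamma}\,b(v,Y_v)+\int_0^ve^{\int_0^r\gamma}\,\Lambda(r,Y_r)\,\d r
\]
is a local martingale, where $\gamma$ is evaluated along $Y$. It is bounded. Moreover $b(\tau,Y_\tau)=0$, because $b$ is odd in $x$ and $\ell(T,x)=x$. Therefore
\[
 b(0,x)=\E\int_0^\tau e^{\int_0^r\gamma}\,\Lambda(r,Y_r)\,\d r\ge0,
\]
by \eqref{e.a.lower}. If $q\not\equiv0$, then $\zeta<1$ near $0$, and the inequality is strict.

\step{Step 3: conclusion.}
For $y>0$ and $m=u(0,y)$, we have $I'(m)=\arctanh m=\ell(0,y)$. By (b),
\[
 G_q'(I(m))=\frac y{\ell(0,y)}>0.
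\]
Since $\ell(0,\cdot)$ is convex on $\R_+$ and vanishes at $0$, this ratio decreases with $y$, strictly if $q\not\equiv0$. As $G_q$ is continuous, the monotonicity and concavity statements follow. The ratio is at most $1/\dr_xu(0,0)$. Finally, Step~1 at $(v,x)=(0,0)$ gives $\dr_xu(0,0)\ge\kappa\ge\E[1-\tanh^2(2T+\sqrt2|B_T|)]$, which proves the Lipschitz bound.
\end{proof}

\section{The free energy with arbitrary weights}\label{s.weights}

We now set up a version with finitely many levels of the branch of \cite[Sections~2--4]{BM}. The identities of Lemmas~\ref{l.response} and~\ref{l.derivatives} are discrete counterparts of those obtained there, and we include their short proofs. We then reduce the concentration of the overlap to that of linear functions of the Gaussian variables.

\subsection{Definition}
Fix $N$ and $n\ge1$, and let $r_j:=j/n$. We identify $x\in E_n:=(\R^\sS)^n$ with the path equal to $x_j$ on $[r_{j-1},r_j)$, so that $\la x,y\ra=\frac1n\sum_jx_j\cdot y_j$, and we write $\|x\|^2:=\la x,x\ra$. To $\be\in E_n$ we associate the increasing path
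\[
 x(\be)_{j,s}:=\frac12\sum_{l\le j}\be_{l,s}^2.
\]
We realize the Hamiltonian as $H_N(\si)=z_0\cdot v_\si$, where $z_0$ is a finite-dimensional standard Gaussian vector and $v_\si\cdot v_{\si'}=N\xi(R_N(\si,\si'))$. Let $P_s$ be the projection of $\R^N$ onto the coordinates in $I_{N,s}$. For $z_1,\ldots,z_n\in\R^N$, we set
\[
 \sH(\si):=\sqrt{2t}\,z_0\cdot v_\si+\sum_{j=1}^n\sum_s\be_{j,s}\,z_j\cdot P_s\si.
\]
Let $w:\Sigma_N\to\R_+$ be nonzero, and let $\E_{z_j}$ denote integration of $z_j$ against the standard Gaussian measure. We define
\begin{equation}\label{e.recursion}
\begin{gathered}
 U_n:=\log\sum_\si2^{-N}w(\si)e^{\sH(\si)},\qquad
 U_j:=\frac1{r_j}\log\E_{z_{j+1}}e^{r_jU_{j+1}}\quad(1\le j<n),\\
 U_0:=\E_{z_0}\E_{z_1}U_1,\qquad
 F(t,\be,w):=t\xi(\lambda_N)+\lambda_N\cdot x(\be)_n-\frac{U_0}N.
\end{gathered}
\end{equation}
The function $F$ is continuous, by dominated convergence, and it is even in each $\be_{j,s}$. We have $F(t,0,\1_\Omega)=\bar F_{N,\Omega}(t)$. Each $U_j$ is a Lipschitz function of $z=(z_0,\ldots,z_n)$, and is convex in $z$ by H\"older's inequality.

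In this section and the next, $\P$ is the following law of $(z,\si)$. The pair $(z_0,z_1)$ is standard Gaussian. For $1\le j<n$, given $z_0,\ldots,z_j$, the vector $z_{j+1}$ has density $e^{r_j(U_{j+1}-U_j)}$ with respect to the Gaussian measure. Given $z$, the configuration $\si$ has probability $2^{-N}w(\si)e^{\sH(\si)-U_n}$. Multiplying these factors, we see that $\P$ has density
\begin{equation}\label{e.density}
 2^{-N}w(\si)\exp\Bigl(\sH(\si)-\frac1n\sum_{j=1}^nU_j\Bigr)
\end{equation}
with respect to the product of the Gaussian and counting measures. This is log-concave in $z$, so the Brascamp--Lieb inequality \cite{BL} gives
\begin{equation}\label{e.BL}
 \Var(z_j\cdot P_s\si\mid\si)\le|P_s\si|^2=N\lambda_{N,s}.
\end{equation}
For $1\le j\le n$, let $\cG_j$ be the $\sigma$-algebra generated by $z_0,\ldots,z_j$. We take $\cG_0$ to be trivial and $\cG_{n+1}$ to be generated by $(z,\si)$. The bracket $\la\cdot\ra_j$ averages over two independent samples from the conditional law of $\si$ given $\cG_j$, and $R_N$ stands for their overlap. We set
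\[
 \bmm_j:=\E[\si\mid\cG_j],\qquad S_{j,s}:=\la R_{N,s}\ra_j=\frac{|P_s\bmm_j|^2}N,\qquad p_{j,s}:=\E S_{j,s}.
\]
Since $(\bmm_j)$ is a martingale, $p$ belongs to the compact convex set
\[
 \cP_n:=\{p\in E_n:0\le p_1\le\cdots\le p_n\le\mathbf1\},\qquad\mathbf1:=(1,\ldots,1)\in\R^\sS.
\]

\subsection{The response and the derivatives}

\begin{lemma}[Response identity]\label{l.response}
Let $b=b(z,\si)$ be affine in $z$, and let $b_j:=\E[b\mid\cG_j]$. If $\sH$ is replaced by $\sH+\ep b$, then at $\ep=0$ and for $0\le j\le n$,
\begin{equation}\label{e.response}
 \dr_\ep U_j=b_j,\qquad\Xi_j(b):=\dr_\ep^2U_j=\sum_{l=j}^nr_l\,\E\bigl[(b_{l+1}-b_l)^2\bigm|\cG_j\bigr].
\end{equation}
In particular, $r_j\Var(b\mid\cG_j)\le\Xi_j(b)\le\Var(b\mid\cG_j)$.
\end{lemma}

\begin{proof}
Set $U_{n+1}:=\sH+\ep b$. Differentiating \eqref{e.recursion} gives, for $0\le j\le n$,
\[
 \dr_\ep U_j=\E[\dr_\ep U_{j+1}\mid\cG_j],\qquad
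 \dr_\ep^2U_j=\E[\dr_\ep^2U_{j+1}\mid\cG_j]+r_j\Var(\dr_\ep U_{j+1}\mid\cG_j).
\]
The differentiation under the integral is justified because the $U_j$ are Lipschitz in $z$ and their $\ep$-derivatives grow at most polynomially. Backward induction gives \eqref{e.response}. The last assertion follows from the orthogonality of martingale increments.
\end{proof}

\begin{lemma}[Derivative identities]\label{l.derivatives}
For $0\le k<j\le n$, we have
\begin{equation}\label{e.ibp}
 \E[z_j\cdot P_s\si\mid\cG_k]=N\be_{j,s}\Bigl(\lambda_{N,s}-\frac1n\sum_{l=j}^n\E[S_{l,s}\mid\cG_k]\Bigr).
\end{equation}
Moreover, for $t>0$,
\begin{equation}\label{e.derivatives}
 \dr_{\be_{j,s}}F=\frac{\be_{j,s}}n\sum_{l=j}^np_{l,s},\qquad
 \dr_tF=\frac1n\sum_{l=1}^n\E\la\xi(R_N)\ra_l\le\xi(\mathbf1).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{l.response}, $P_s\nabla_{z_j}U_l$ equals $\be_{j,s}P_s\bmm_l$ for $l\ge j$, and it vanishes for $l<j$. A $\cG_k$-measurable function does not depend on $z_j$. Gaussian integration by parts in $z_j$ against \eqref{e.density} therefore gives
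\[
 \E[z_j\cdot P_s\si\mid\cG_k]=\be_{j,s}\,\E\Bigl[P_s\si\cdot\Bigl(\si-\frac1n\sum_{l=j}^n\bmm_l\Bigr)\Bigm|\cG_k\Bigr].
\]
Since $\E[P_s\si\cdot\bmm_l\mid\cG_l]=NS_{l,s}$, this is \eqref{e.ibp}. In the same way,
\[
 \E[z_0\cdot v_\si]=\sqrt{2t}\,N\Bigl(\xi(\lambda_N)-\frac1n\sum_{l=1}^n\E\la\xi(R_N)\ra_l\Bigr).
\]
Finally, Lemma~\ref{l.response} gives $\dr_{\be_{j,s}}U_0=\E[z_j\cdot P_s\si]$ and $\dr_tU_0=\E[z_0\cdot v_\si]/\sqrt{2t}$, and \eqref{e.derivatives} follows.
\end{proof}

\subsection{From linear observables to the overlap}

\begin{proposition}[Remainder estimate]\label{p.remainder}
Suppose that $t>0$ and that $\be_{j,s}\ge\kappa>0$ for all $j$ and $s$. Let $Y_{j,s}:=z_j\cdot P_s\si/(N\be_{j,s})$ and $V:=\max_{j,s}\Var(Y_{j,s})$. Then
\[
 |\dr_tF-\cH(p)|\le C\Bigl(\frac1n+\frac n{\kappa\sqrt N}+n^2V\Bigr),
\]
where $C$ depends only on $\xi$ and $\sS$.
\end{proposition}

\begin{proof}
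By \eqref{e.derivatives} and a Taylor expansion of $\xi$ at $p_j=\E\la R_N\ra_j$, it suffices to bound $\frac1n\sum_j\E\la(R_{N,s}-p_{j,s})^2\ra_j$ for each $s$. The term $j=n$ contributes at most $1/n$. We fix $1\le j<n$, and set
\[
 D:=\frac1N\E\bigl[|P_s(\bmm_{j+1}-\bmm_j)|^2\bigm|\cG_j\bigr]=\E[S_{j+1,s}\mid\cG_j]-S_{j,s}\in[0,1].
\]
Its mean is $p_{j+1,s}-p_{j,s}$.

\step{Step 1: fluctuations of the mean overlap.}
With the convention $Y_{n+1,s}:=\lambda_{N,s}$, the identity \eqref{e.ibp} gives
\[
 S_{j,s}+D=n\,\E[Y_{j+2,s}-Y_{j+1,s}\mid\cG_j].
\]
Hence $\Var(S_{j,s})\le8n^2V+2\,\E D$.

\step{Step 2: Gibbs fluctuations.}
In this step, all expectations and covariances are conditional on $\cG_j$. Let $\mathsf C$ be the covariance matrix of $P_s\si$. Since $\tr\mathsf C+|P_s\bmm_j|^2\le N$, we have
\[
 \la(R_{N,s}-S_{j,s})^2\ra_j=\frac{\tr\mathsf C^2+2\,\bmm_j\cdot\mathsf C\bmm_j}{N^2}\le\frac{2\|\mathsf C\|_{\mathrm{op}}}N.
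\]
Let $e=P_se$ be a unit vector. We abbreviate $\be:=\be_{j+1,s}$, $Z:=e\cdot z_{j+1}$, $M:=e\cdot\bmm_{j+1}$ and
\[
 K:=\Xi_j(e\cdot\si)=\E\,\Xi_{j+1}(e\cdot\si)+r_j\Var(M).
\]
Let $\dr_e$ denote differentiation of $z_{j+1}$ in the direction $e$. By Lemma~\ref{l.response}, $\dr_eU_{j+1}=\be M$ and $\dr_eM=\be\,\Xi_{j+1}(e\cdot\si)$. Integration by parts under the conditional law of $z_{j+1}$ reads $\E[(Z-r_j\be M)\varphi]=\E[\dr_e\varphi]$. Taking $\varphi=1$, $\varphi=M$ and $\varphi=Z$, we obtain
\[
 \Cov(Z,M)=\be K,\qquad\Var(Z)=1+r_j\be^2K.
\]
Since $\Var(M)\le ND$, the Cauchy--Schwarz inequality gives $K^2\le ND(\be^{-2}+r_jK)$, and thus $K\le r_jND+\sqrt N/\kappa$. On the other hand, $K\ge r_j\,e\cdot\mathsf Ce$ by Lemma~\ref{l.response}. As $e$ is arbitrary, $\|\mathsf C\|_{\mathrm{op}}\le ND+n\sqrt N/\kappa$.

\smallskip
Together, the two steps give
\[
 \E\la(R_{N,s}-p_{j,s})^2\ra_j\le4(p_{j+1,s}-p_{j,s})+\frac{2n}{\kappa\sqrt N}+8n^2V.
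\]
The first term telescopes when we sum over $j$, and the result follows.
\end{proof}

\section{Optimal weights in place of symmetry}\label{s.comparison}

From now on, we take $n:=\lfloor N^{1/7}\rfloor$, and $C$ denotes constants that depend only on $\xi$, $\sS$ and $t$. Fix a nonempty set $\Omega\subseteq\Sigma_N$. For nonzero weights $w$ supported in $\Omega$, we define
\begin{equation}\label{e.def.Theta}
 \Theta(t,\be,w):=F(t,\be,w)+\frac nN\log\Bigl(\frac1{|\Omega|}\sum_{\si\in\Omega}w(\si)^{1/n}\Bigr).
\end{equation}
This quantity is unchanged if $w$ is multiplied by a constant, and $\Theta(t,0,\1_\Omega)=\bar F_{N,\Omega}(t)$. We show that a convex upper bound on $\Theta$ at time zero, valid for all weights, propagates in time.

\begin{proposition}[Comparison with a Hopf formula]\label{p.comparison}
Let $J:\cP_n\to\R\cup\{+\infty\}$ be convex and lower semicontinuous. Suppose that, for every $\be\in E_n$ and every nonzero $w$ supported in $\Omega$,
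\begin{equation}\label{e.initial.bound}
 \Theta(0,\be,w)\le\max_{p\in\cP_n}\{\la p,x(\be)\ra-J(p)\}.
\end{equation}
Then, for every $t\ge0$,
\[
 \bar F_{N,\Omega}(t)\le\max_{p\in\cP_n}\{t\cH(p)-J(p)\}+\frac Cn.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: a supersolution.}\par
By \eqref{e.initial.bound}, $J$ is not identically infinite. For $x\in E_n$, let
\[
 \Psi(x):=\max_{p\in\cP_n}\Bigl\{\la p,x\ra-J(p)-\frac{\|p\|^2}{2n}\Bigr\}.
\]
As the conjugate of a strongly convex function, $\Psi$ is continuously differentiable. Its gradient for $\la\cdot,\cdot\ra$ is the maximizer, and is $n$-Lipschitz. Let $t':=t+1/n$ and $c:=\max_{\cP_n}(t'\cH-J)$. For $\theta\in[0,t]$, we set
\[
 \phi(\theta,x):=\Bigl(1-\frac\theta{t'}\Bigr)\Psi\Bigl(\frac x{1-\theta/t'}\Bigr)+\frac{c\theta}{t'}.
\]
The gradient $\hat p:=\nabla_x\phi(\theta,x)$ belongs to $\cP_n$ and is $n^2t'$-Lipschitz in $x$. By the definition of $c$,
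\begin{equation}\label{e.supersolution}
 \dr_\theta\phi=\frac1{t'}\Bigl(J(\hat p)+\frac{\|\hat p\|^2}{2n}+c\Bigr)\ge\cH(\hat p)\ge0.
\end{equation}
By \eqref{e.initial.bound}, and since $\Psi(0)\le c$, we also have
\begin{equation}\label{e.endpoints}
 \Theta(0,\be,w)\le\phi(0,x(\be))+\frac{|\sS|}{2n},\qquad\phi(t,0)\le c.
\end{equation}

\step{Step 2: the contact point.}
Let $\Gamma(\be):=\frac1{2n}\sum_{j,s}(\be_{j,s}-n^{-1/2})^2$, and let $\de>0$ be chosen below. We maximize
\begin{equation}\label{e.contact}
 \Theta(\theta,\be,w)-\phi(\theta,x(\be))-\Gamma(\be)-\de\theta
\end{equation}
over $\theta\in[0,t]$, $\be\in E_n$ and the weights $w$. By scale invariance, we may restrict $w$ to the compact set of probability vectors on $\Omega$. By \eqref{e.derivatives}, \eqref{e.supersolution} and \eqref{e.endpoints}, the function $\Theta-\phi$ is bounded above. Since $\Gamma$ is coercive, the maximum is attained at some $(\theta,\be,w)$.

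Suppose that $\theta>0$. We will reach a contradiction for a suitable $\de$. The law $\P$ and the paths $p,\hat p$ are now those at the maximum point.

All the terms of \eqref{e.contact} other than $\Gamma$ are even in $\be_{j,s}$, so $\be_{j,s}\ge0$. By \eqref{e.derivatives}, the first-order condition in this variable is
\[
 \be_{j,s}\sum_{l=j}^n(p_{l,s}-\hat p_{l,s})=\be_{j,s}-n^{-1/2}.
\]
In particular, $\be_{j,s}\ne0$. Since the sum is at least $-n$, we deduce that
\begin{equation}\label{e.first.order}
 \be_{j,s}\ge\frac1{2n^{3/2}},\qquad\sum_{l=j}^n(p_{l,s}-\hat p_{l,s})\le1.
\end{equation}
Let $a_0:=0$ and $a_j:=\int_0^1\nabla\xi(\hat p_j+r(p_j-\hat p_j))\,\d r$. Since $\xi$ has nonnegative coefficients, we have $a_0\le a_1\le\cdots\le a_n\le\nabla\xi(\mathbf1)$ coordinatewise. A summation by parts and \eqref{e.first.order} give
\begin{equation}\label{e.H.comparison}
 \cH(p)-\cH(\hat p)=\frac1n\sum_{j=1}^n(a_j-a_{j-1})\cdot\sum_{l=j}^n(p_l-\hat p_l)\le\frac Cn.
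\end{equation}

\step{Step 3: varying the weights.}
Let $\mu$ be the probability measure proportional to $w^{1/n}$. For any function $h$ on the support of $w$, the derivative of $\Theta(\theta,\be,we^{\ep h})$ at $\ep=0$ is $\frac1N(\int h\,\d\mu-\E h(\si))$, by Lemma~\ref{l.response}. This must vanish, so $\mu$ is the law of $\si$ under $\P$.

Now fix $j$ and $s$, and take
\[
 b:=z_j\cdot P_s\si,\qquad h(\si):=\E[b\mid\si].
\]
We replace $\be_{j,s}$ by $\be_{j,s}+\ep$ and, simultaneously, $w$ by $we^{-\ep h}$. In \eqref{e.recursion}, this amounts to adding $\ep(b-h)$ to $\sH$. Along this variation,
\[
 \dr_\ep^2\Theta\big|_{\ep=0}=\lambda_{N,s}-\frac{\Xi_0(b-h)}N+\frac{\Var(h)}{nN}\ge\frac{\Var(h)}{nN}.
\]
Here we used that $\Xi_0(b-h)\le\Var(b-h)=\E\Var(b\mid\si)\le N\lambda_{N,s}$, by Lemma~\ref{l.response} and \eqref{e.BL}.

Along the same variation, $x(\be)$ moves by $(\ep\be_{j,s}+\ep^2/2)y$, where $y_{l,s'}:=\1_{\{l\ge j,\,s'=s\}}$. We have $\|y\|\le1$ and $\la\hat p,y\ra\le1$. By the Lipschitz bound on $\nabla_x\phi$, the increment of $\phi+\Gamma$ is at most a linear function of $\ep$ plus $\frac{\ep^2}2(2+n^2t'\be_{j,s}^2)+o(\ep^2)$. By maximality, the increment of $\Theta$ is no larger. Adding the inequalities for $\ep$ and $-\ep$, we get
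\[
 \Var(h)\le nN\bigl(2+n^2t'\be_{j,s}^2\bigr).
\]
Combining this with \eqref{e.BL} and \eqref{e.first.order}, we arrive at
\begin{equation}\label{e.Y.variance}
 \Var(Y_{j,s})\le\frac{N+\Var(h)}{N^2\be_{j,s}^2}\le\frac{3n}{N\be_{j,s}^2}+\frac{n^3t'}N\le\frac{Cn^4}N.
\end{equation}

\step{Step 4: conclusion.}
We apply Proposition~\ref{p.remainder} with \eqref{e.first.order} and \eqref{e.Y.variance}. Using also $N\ge n^7$, \eqref{e.H.comparison} and \eqref{e.supersolution}, we find
\[
 \dr_\theta\Theta\le\cH(p)+C\Bigl(\frac1n+\frac{n^{5/2}}{\sqrt N}+\frac{n^6}N\Bigr)\le\dr_\theta\phi+\frac{C_0}n,
\]
for a constant $C_0>0$ that does not depend on $\de$. But maximality at $\theta>0$ gives $\dr_\theta\Theta\ge\dr_\theta\phi+\de$. With $\de:=2C_0/n$, this is a contradiction.

The maximum of \eqref{e.contact} is therefore attained at $\theta=0$, and is at most $|\sS|/(2n)$ by \eqref{e.endpoints}. We evaluate \eqref{e.contact} at $(t,0,\1_\Omega)$. Since $\Gamma(0)=|\sS|/(2n)$, this gives $\bar F_{N,\Omega}(t)\le c+|\sS|/n+\de t$. It remains to note that $c\le\max_{\cP_n}(t\cH-J)+\xi(\mathbf1)/n$.
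\end{proof}

\section{The initial condition, one spin at a time}\label{s.initial}

In this section, we produce a function $J$ that satisfies \eqref{e.initial.bound}. It is built from the conditional means of the spins, revealed one after the other.

\subsection{Profiles}
A \emph{profile} is a probability measure $\rho$ on $\sS\times[0,1]$. We write $\rho_s:=\rho(\{s\}\times\cdot)$, and $\int I\,\d\rho:=\sum_s\int I\,\d\rho_s$. Let $\cP$ be the set of paths in $\cQ^\sS$ with values in $[0,1]^\sS$. We define
\begin{gather*}
 \psi_\rho(q):=\sum_s\int g_m(q_s)\,\rho_s(\d m),\qquad
 \psi_\rho^*(p):=\sup_{q\in\cQ^\sS}\{\la p,q\ra-\psi_\rho(q)\},\\
 f_\rho(t):=\sup_{p\in\cP}\{t\cH(p)-\psi_\rho^*(p)\}.
\end{gather*}
The choice $q=0$ shows that $\psi_\rho^*\ge-\log2$, so that $f_\rho(t)\le\log2+t\xi(\mathbf1)$.

\begin{lemma}[Properties of $f_\rho$]\label{l.profiles}
The supremum defining $f_\rho(t)$ is attained, and $\rho\mapsto f_\rho(t)$ is upper semicontinuous for weak convergence. Moreover, let $m\in[-1,1]^\sS$. If each $\rho_s$ has mass $\lambda_s$ and satisfies $\int I\,\d\rho_s\le\lambda_sI(m_s)$, then $f_\rho(t)\le f_m(t)$.
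\end{lemma}

\begin{proof}
The set $\cP$ is compact in $L^1$, by Helly's theorem. The map $(p,\rho)\mapsto t\cH(p)-\psi_\rho^*(p)$ is an infimum of continuous functions, hence upper semicontinuous. This gives the first two claims. Under the last assumption, Proposition~\ref{p.gerber} and Jensen's inequality give $\psi_\rho(q)\le\sum_s\lambda_sg_{m_s}(q_s)$ for every $q$, and we conclude by \eqref{e.def.f}.
\end{proof}

We next attach profiles to a set $\Omega$. Let $(\si,W)$ be a pair of random variables taking finitely many values, with $\si\in\Omega$. Let $(i_1,\ldots,i_N)$ be an independent, uniformly random ordering of the sites, and let $s(i)$ be the species of site $i$. We set
\[
 M_k:=\E\bigl[\si_{i_k}\bigm|W,\ i_1,\ldots,i_N,\ \si_{i_1},\ldots,\si_{i_{k-1}}\bigr].
\]
The \emph{profile} and the \emph{entropy defect} of $(\si,W)$ are
\[
 \rho:=\frac1N\sum_{k=1}^N\Law\bigl(s(i_k),|M_k|\bigr),\qquad
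 d:=\frac{\log|\Omega|-\Ent(\si\mid W)}N\ge0,
\]
where $\Ent$ is the Shannon entropy. Each $\rho_s$ has finite support and mass $\lambda_{N,s}$. A spin with mean $m$ has entropy $\log2-I(m)$, so the chain rule gives
\begin{equation}\label{e.chain}
 \int I\,\d\rho=\log2-\frac1N\log|\Omega|+d.
\end{equation}
We denote by $\cR_\Omega$ the set of all pairs $(\rho,d)$ obtained in this way. It is convex, since we may choose between two pairs $(\si,W)$ by tossing a coin and record the outcome in $W$.

\subsection{Tensorization}

\begin{lemma}[Separating the spins]\label{l.tensor}
Let $w$ be supported in $\Omega$, and let $\mu$ be a probability measure on $\{w>0\}$. Let $\rho$ be the profile of $\si\sim\mu$, with $W$ constant. For every $\be\in E_n$,
\[
 F(0,\be,w)+\frac1N\int\log w\,\d\mu\le\psi_\rho(x(\be)).
\]
\end{lemma}

\begin{proof}
The inequality does not involve $\Omega$, and by continuity we may assume that $w>0$ on all of $\Sigma_N$. We prove it with the profile computed from a fixed ordering of the sites, and then average over the ordering. To lighten notation, we take the ordering $1,\ldots,N$. We write $x=x(\be)$, and $x_s$ for the scalar step path $(x_{j,s})_j$.

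At $t=0$, we have $\sH=\sum_i\sH_i$, where $\sH_i:=\si_i\sum_j\be_{j,s(i)}z_{j,i}$. For each site $i$, we introduce the monotone operators
\[
 \sT_1^if:=\E_{z_{1,i}}f,\qquad
 \sT_j^if:=\frac1{r_{j-1}}\log\E_{z_{j,i}}e^{r_{j-1}f}\ \ (2\le j\le n),\qquad
 \sT_{n+1}^if:=\log\frac12\sum_{\si_i=\pm1}e^f.
\]
The recursion \eqref{e.recursion} can then be written as
\[
 U_0=(\sT_1^1\cdots\sT_1^N)\cdots(\sT_{n+1}^1\cdots\sT_{n+1}^N)(\log w+\sH).
\]
For $j<l$ and $i\ne i'$, we have $\sT_j^{i'}\sT_l^if\ge\sT_l^i\sT_j^{i'}f$. If $j\ge2$, this is Minkowski's integral inequality for $e^f$, with the exponents $r_{j-1}<r_{l-1}$. If $j=1$, it is Jensen's inequality for the convex map $f\mapsto\sT_l^if$. We sort the operators by site using adjacent transpositions, each of which is of this type. With $\sT^i:=\sT_1^i\cdots\sT_{n+1}^i$, this gives
\[
 U_0\ge\sT^1\cdots\sT^N(\log w+\sH)=V_0,
\]
where $V_N:=\log w$ and $V_{i-1}:=\sT^i(V_i+\sH_i)$. The function $V_i$ depends only on $\si_1,\ldots,\si_i$.

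Fix $\si_1,\ldots,\si_{i-1}$, let $s=s(i)$, and write $V_i=a+y\si_i$. The operator $\sT^i$ carries out the Cole--Hopf solution of \eqref{e.parisi} for the step path $x_s$; see \cite[Section~6.1]{BM}. Hence, by \eqref{e.def.g},
\[
 V_{i-1}=a+\Phi_{x_s}(0,y)-T+x_{n,s}\ge a+ym+x_{n,s}-g_m(x_s)\qquad\text{for every }m\in[-1,1].
\]
We choose $m=M_i=\E_\mu[\si_i\mid\si_1,\ldots,\si_{i-1}]$ and average under $\mu$. This gives
\[
 \E_\mu V_{i-1}\ge\E_\mu V_i+x_{n,s(i)}-\E_\mu\,g_{|M_i|}(x_{s(i)}).
\]
Summing over $i$ and recalling the definition of $F$ completes the proof.
\end{proof}

\begin{theorem}[A bound for every set]\label{t.profile}
For every $t\ge0$, every $N$ and every nonempty $\Omega\subseteq\Sigma_N$, there exists $(\rho,d)\in\cR_\Omega$ such that
\[
 \bar F_{N,\Omega}(t)\le f_\rho(t)+CN^{-1/7}\qquad\text{and}\qquad d\le CN^{-1/7}.
\]
\end{theorem}

\begin{proof}
For $p\in\cP_n$, let
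\[
 J_0(p):=\inf_{(\rho,d)\in\cR_\Omega}\{\psi_\rho^*(p)+nd\}\ge-\log2.
\]
The map $(\rho,p)\mapsto\psi_\rho^*(p)$ is a supremum of affine functions, and $\cR_\Omega$ is convex, so $J_0$ is convex. Let $J\le J_0$ be its lower semicontinuous envelope, which is also convex.

We check \eqref{e.initial.bound}. Given $w$, let $\mu$ be proportional to $w^{1/n}$, and let $(\rho,d)$ correspond to $\si\sim\mu$ with $W$ constant. Computing the entropy of $\mu$ shows that the last term in \eqref{e.def.Theta} equals $\frac1N\int\log w\,\d\mu-nd$. Lemma~\ref{l.tensor} thus gives $\Theta(0,\be,w)\le\psi_\rho(x)-nd$, with $x=x(\be)$. By (c), the path $p$ with coordinates $p_s:=\int\pi_{m,x_s}\,\rho_s(\d m)$ belongs to $\cP_n$ and satisfies $\psi_\rho^*(p)=\la p,x\ra-\psi_\rho(x)$. Therefore $\Theta(0,\be,w)\le\la p,x\ra-J(p)$, as required.

Since $\cH$ is continuous, $\max(t\cH-J)=\sup(t\cH-J_0)$. Proposition~\ref{p.comparison} and the inclusion $\cP_n\subseteq\cP$ now give
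\[
 \bar F_{N,\Omega}(t)\le\sup_{(\rho,d)\in\cR_\Omega}\{f_\rho(t)-nd\}+\frac Cn.
\]
We choose $(\rho,d)$ within $1/n$ of the supremum. We have $f_\rho(t)\le C$, and $\bar F_{N,\Omega}(t)\ge0$ by Jensen's inequality, so $nd\le C$. Both claims follow, since $n\ge N^{1/7}/2$.
\end{proof}

\section{Extremality of the slices}\label{s.extremal}

We now combine Theorem~\ref{t.profile} with the concavity proved in Section~\ref{s.scalar}.

\begin{proof}[Proof of Theorem~\ref{t.main}]
Consider any sequence of nonempty sets $\Omega^N\subseteq\Sigma_N$, and let $(\rho^N,d_N)$ be given by Theorem~\ref{t.profile}. Every subsequence has a further subsequence along which $\rho^N$ converges to a profile $\rho$. Each $\rho_s$ has mass $\lambda_s$. Along this subsequence, $d_N\to0$ and, by Lemma~\ref{l.profiles},
\begin{equation}\label{e.limsup}
 \limsup\bar F_{N,\Omega^N}(t)\le f_\rho(t).
\end{equation}

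\step{Step 1: general sets.}
If $|\Omega^N|\ge2^Ne^{-cN}$, then $\int I\,\d\rho\le c$ by \eqref{e.chain}. Define $m\in[0,1]^\sS$ by $\lambda_sI(m_s)=\int I\,\d\rho_s$. Then $\sum_s\lambda_sI(m_s)\le c$, and $f_\rho(t)\le f_m(t)$ by Lemma~\ref{l.profiles}. This proves the upper bound in \eqref{e.main}.

Conversely, suppose that $\sum_s\lambda_sI(m_s)<c$. By \eqref{e.slice.size}, slices whose magnetizations tend to $m$ eventually have at least $2^Ne^{-cN}$ points. By \eqref{e.BM}, their free energies tend to $f_m(t)$. Since $c>0$, such $m$ are dense in the constraint set, and the lower bound follows by continuity.

\step{Step 2: product sets.}
Suppose that the first inequality in \eqref{e.product} fails for every choice of $\ep_N\to0$. Then, along a subsequence, there are $k_N$ and admissible product sets $\Omega^N$ for which $\bar F_{N,\Omega^N}(t)-\bar F_{N,\Omega_{N,k_N}}(t)$ stays above a positive constant. We may assume that $m_{N,k_N}$ converges to some $m$ and that \eqref{e.limsup} holds.

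Let $(\si,W)$ be the pair that defines $(\rho^N,d_N)$. The number $N\int(\log2-I)\,\d\rho^N_s$ is the sum of the successive conditional entropies of the spins of species $s$, averaged over the ordering. Conditioning in addition on all the spins of the other species can only decrease these entropies. Hence
\begin{align*}
 N\int(\log2-I)\,\d\rho_s^N&\ge\Ent\bigl(P_s\si\bigm|W,(P_{s'}\si)_{s'\ne s}\bigr)\\
 &\ge\Ent(\si\mid W)-\sum_{s'\ne s}\log|\Omega^N_{s'}|=\log|\Omega_s^N|-Nd_N.
\end{align*}
By \eqref{e.slice.size}, this gives $\int I\,\d\rho_s\le\lambda_sI(m_s)$ in the limit, so $f_\rho(t)\le f_m(t)$. In view of \eqref{e.BM} and \eqref{e.limsup}, this is a contradiction.

\step{Step 3: ground states.}
For every nonempty set $\Omega$, we have
\[
 0\le\log\sum_{\si\in\Omega}e^{\sqrt{2t}H_N(\si)}-\sqrt{2t}\max_\Omega H_N\le N\log2.
\]
So for each $t>0$, the first inequality in \eqref{e.product} implies the second one with the error $(\log2+o(1))/\sqrt{2t}$ in place of $\ep_N$, uniformly over the sets. Since $t$ can be taken arbitrarily large, the proof is complete.
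\end{proof}

In the rest of the paper, there is a single species, and profiles are probability measures on $[0,1]$. The function $\xi$ is then convex on $\R_+$, which allows us to compare $f_\rho$ and $f_m$ through a single path.

\begin{lemma}[Reduction to one path]\label{l.one.path}
For every profile $\rho$, there is $q\in\cQ$ with $\|q\|_\infty\le t\xi'(1)$ such that, for every $m\in[0,1]$,
\[
 f_\rho(t)\le\psi_\rho(q)\qquad\text{and}\qquad f_\rho(t)-f_m(t)\le\psi_\rho(q)-g_m(q).
\]
\end{lemma}

\begin{proof}
Let $p\in\cP$ attain the supremum defining $f_\rho(t)$, and set $q:=t\xi'(p)$. Then
\[
 f_\rho(t)\le t\cH(p)-\la p,q\ra+\psi_\rho(q).
\]
Since $\xi(p)\le p\xi'(p)$, the first claim follows. With $\pi:=\pi_{m,q}$, the inequality \eqref{e.support} and the convexity of $\xi$ give
\begin{equation}\label{e.f.lower}
 f_m(t)\ge t\cH(\pi)-\la\pi,q\ra+g_m(q)\ge t\cH(p)-\la p,q\ra+g_m(q).
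\end{equation}
Subtracting the two displays gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.single}]
Suppose that $|\Omega|\ge2^Ne^{-NI(m)}$. Take $(\rho,d)$ from Theorem~\ref{t.profile} and $q$ from Lemma~\ref{l.one.path}. By \eqref{e.chain}, $\int I\,\d\rho\le I(m)+d$. Proposition~\ref{p.gerber} gives
\[
 f_\rho(t)-f_m(t)\le G_q\Bigl(\int I\,\d\rho\Bigr)-G_q(I(m))\le Cd,
\]
and \eqref{e.rate} follows.

We turn to \eqref{e.rearrangement}. Let $L(w)$ denote its left-hand side, and let $a_k:=\max_{\Omega_{N,k}}w^\#$. All the error terms below are uniform in $w$ and $k$. We have $w^\#\le\sum_ka_k\1_{\Omega_{N,k}}$. Gaussian concentration for the $N+1$ slices therefore gives
\begin{equation}\label{e.rearranged.upper}
 L(w^\#)\le\max_{k:\,a_k>0}\{\log a_k+L(\1_{\Omega_{N,k}})\}+C\sqrt{N\log(N+1)}.
\end{equation}
Fix $k$ with $a_k>0$, and let $k':=\min(k+1,N)$. The set $\{w^\#\ge a_k\}$ contains $\Omega_{N,k'}$, so the set $\{w\ge a_k\}$ has at least $\binom N{k'}$ points. By Theorem~\ref{t.main}(2),
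\[
 L(w)\ge\log a_k+L(\1_{\{w\ge a_k\}})\ge\log a_k+L(\1_{\Omega_{N,k'}})-o(N).
\]
By \eqref{e.BM} and the uniform continuity of $m\mapsto f_m(t)$, replacing $k'$ by $k$ costs $o(N)$. Comparing with \eqref{e.rearranged.upper} proves \eqref{e.rearrangement}. The statement on maxima follows from the case $w=\1_\Omega$, as in Step~3 above.
\end{proof}

\section{Nearly extremal sets}\label{s.stability}

We finally prove Theorem~\ref{t.stability}. By strict concavity, the profile of a nearly extremal set must be close to a Dirac mass at $m$. Because the spins are revealed in a random order, a vanishing fraction of them then suffices to locate the center of a ball. Revealing a few random coordinates in this way is in the spirit of the pinning argument of \cite{Mon}.

\begin{proof}[Proof of Theorem~\ref{t.stability}]
We may assume that $\ep<m$.

\step{Step 1: the extremal profile is unique.}
Let $\rho$ satisfy $\int I\,\d\rho\le I(m)$ and $f_\rho(t)\ge f_m(t)$. We show that $\rho=\de_m$. The first inequality in \eqref{e.f.lower} holds for every path. For the zero path, it gives
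\[
 f_m(t)\ge I(m)+t\xi(m^2)>I(m).
\]
Let $q$ be given by Lemma~\ref{l.one.path}. If $q\equiv0$, then $f_\rho(t)\le\int I\,\d\rho\le I(m)$, which is impossible. So $G_q$ is strictly concave. By Lemma~\ref{l.one.path} and Jensen's inequality,
\[
 G_q(I(m))\le\int G_q\circ I\,\d\rho\le G_q\Bigl(\int I\,\d\rho\Bigr)\le G_q(I(m)).
\]
Equality holds throughout. Strict concavity forces $\rho$ to be a Dirac mass, and strict monotonicity places it at $m$.

\step{Step 2: finding one ball.}
We claim that there is $\de>0$ such that, for all large $N$, every set $\Omega$ with
\begin{equation}\label{e.near.extremal}
 |\Omega|\ge2^Ne^{-N(I(m)+2\de)},\qquad\bar F_{N,\Omega}(t)\ge f_m(t)-\de
\end{equation}
satisfies $|\Omega\cap B(\tau,m-\ep)|\ge e^{-\ep N/2}|\Omega|$ for some $\tau\in\Sigma_N$.

Otherwise, there is a sequence of counterexamples $\Omega=\Omega^N$, with $N\to\infty$ and $\de\to0$. Let $(\si,W)$, with profile $\rho^N$ and defect $d_N\to0$, be given by Theorem~\ref{t.profile}. By \eqref{e.chain} and Lemma~\ref{l.profiles}, every limit point of $(\rho^N)$ satisfies the assumptions of Step~1. So $\rho^N\to\de_m$, and
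\[
 \frac1N\sum_{k=1}^N\bigl|\E|M_k|-m\bigr|\longrightarrow0.
\]
We can therefore choose $k=k_N=o(N)$ with $\E|M_k|\to m$. Let
\[
 A:=(W,\ i_1,\ldots,i_{k-1},\ \si_{i_1},\ldots,\si_{i_{k-1}}),
\]
and let $\tau_i$ be the sign of $\E[\si_i\mid A]$, with $\tau_i=1$ in case of a tie. Given $A$, the rest of the ordering is uniform and independent of $\si$. Hence, for large $N$,
\[
 \E R_N(\si,\tau)=\frac1N\sum_i\E\bigl|\E[\si_i\mid A]\bigr|
 =\frac{k-1}N+\frac{N-k+1}N\E|M_k|\ge m-\frac\ep2.
\]
Since $R_N\le1$, the event $\mathcal E:=\{\si\in B(\tau,m-\ep)\}$ has probability at least $\ep/2$. Given $A$ and $\mathcal E$, the configuration $\si$ takes fewer than $e^{-\ep N/2}|\Omega|$ values, because $\Omega$ is a counterexample. Conditioning on $\1_{\mathcal E}$, we obtain
\[
 \Ent(\si\mid A)\le\log2+\log|\Omega|-\frac{\ep^2N}4.
\]
On the other hand, $\Ent(\si\mid A)\ge\Ent(\si\mid W)-k\log2=\log|\Omega|-o(N)$. This contradiction proves the claim.

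\step{Step 3: iteration.}
Let $\Omega$ satisfy the assumptions of the theorem, with the $\de$ of Step~2. Passing to a subset increases the free energy \eqref{e.def.F}. Thus every subset of $\Omega$ with more than $e^{-\de N}|\Omega|$ points satisfies \eqref{e.near.extremal}. As long as the uncovered part of $\Omega$ is this large, Step~2 provides a ball that covers at least a fraction $e^{-\ep N/2}$ of it. The procedure stops after at most $1+\de Ne^{\ep N/2}$ steps, which is at most $e^{\ep N}$ for large $N$.
\end{proof}

\end{document}
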